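# Pilot-Free Model Delivery with Output Feedback: Asymptotically Exact Degrees of Freedom under Distinct Coherence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in a wireless federated learning (FL) system fade at different speeds, and the downlink must be trained for all of them. Pilot reuse lowers this cost, but the least possible cost has been unknown. We study an $M$-antenna server that sends independent payloads to $K$ single-antenna devices and receives noiseless feedback of their outputs. The channels follow Rayleigh block fading with known, unequal and misaligned coherence intervals. We give a scheme in which data sent to some devices train the channels of the others, and a converse valid for all codes. For every coherence pattern, they determine the sum degrees of freedom (DoF) within a factor of 2 and the DoF region within a factor of 4. If the finite coherence times among $T_1\ge T_2\ge\cdots$ are pairwise distinct, then for all offsets the sum DoF equals

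$$\Big(1+O\Big(\frac{\log\log K}{\sqrt K}\Big)\Big)\min\Big\{M,\ \max_j\frac{j}{1+\sum_{k\le j}1/T_k}\Big\}.$$

For evenly staggered devices with one coherence time $T$, it is exactly $\min\{M,\lfloor KT/(K+T)\rfloor\}$. This can reach $T-1$, whereas aligned intervals allow at most $T/4$. The converse also gives the exact DoF for broadcasting one global model to evenly staggered classes of multi-antenna devices.

## I. Introduction

Every round of federated learning begins with a downlink transmission. The parameter server (PS) sends either one global model or device-specific content, such as personalized models or disjoint parts of a large model. Over a fading channel, this requires channel state information (CSI), which expires at the end of each coherence interval.

Static and mobile devices have different coherence times, and their intervals begin at different moments. Karbalayghareh, Love and Brinton [1] identified this *coherence disparity* as a source of downlink overhead in FL. Their system has a multi-antenna PS, static devices, dynamic devices with pairwise distinct coherence times, and a reliable uplink. The fastest scheduled device sets the pilot period. Product superposition then recovers part of the loss by placing data for slower devices on the pilots.

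This raises two questions. How much of the training cost is unavoidable? Which devices should be served in each slot?

We answer both at high signal-to-noise ratio (SNR), for large systems whose uplink can return received samples. The relevant quantity is the *age* of a channel, the number of slots since it last changed. A device that has listened for $r$ slots to an $r$-dimensional transmission has been trained, whatever those slots carried, because the PS knows what it sent. The PS can therefore serve devices with old channels while those with new channels listen. Distinct coherence times keep the number of old channels nearly constant, and this makes the strategy asymptotically optimal.

### A. Related Works

With one common coherence interval of length $T$, the noncoherent channel with $M$ transmit and $K$ receive antennas has $M^*(1-M^*/T)\le T/4$ DoF, where $M^*=\min\{M,K,\lfloor T/2\rfloor\}$ [3]. Pilots attain this value [4]. It is the usual benchmark for downlink training with feedback [5], [6].

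Li and Nosratinia introduced product superposition [7]. Fadel and Nosratinia extended it to unequal and unaligned coherence times without transmitter CSI [8]. They also gave inner and outer bounds when the transmitter has no CSI, or completely stale CSI, for the dynamic users [9]. The closest work to ours is that of Karbalayghareh and Nosratinia [10], who combine pilot reuse with channel feedback and beamforming. The FL schemes in [1], [2] build on this line. We know of no earlier matching converse for unequal, misaligned intervals when feedback arrives within the interval.

Several of our ingredients have precedents. Jafar [11] showed that staggered intervals permit interference alignment without feedback. Koliander *et al.* [12] found a gain of up to four over constant block fading, for jointly processed receive antennas with generic temporal correlation. Returning received samples so that the transmitter can estimate the channel appears in Echo-MIMO [13], and overheard signals are central to [14]. Our concentration step uses Gál's theorem on greatest common divisors [15], a classical tool for sums of periodic functions.

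### B. Contributions

All results concern DoF with known coherence boundaries and noiseless output feedback. The first three are for independent payloads and single-antenna devices.

- For every coherence pattern, we bound the DoF region within a factor of 4 and the sum DoF within a factor of 2. Both sum bounds are attained (Theorem 1).
- For distinct coherence times, as assumed in [1], we determine the sum DoF asymptotically as $K\to\infty$, and the region as $\min\{M,K\}\to\infty$. The errors are uniform over coherence times and offsets (Theorem 2).
- For evenly staggered classes, we find the exact region of class totals. Staggering can multiply the optimal DoF by a factor approaching four (Theorem 3).
- For evenly staggered classes of multi-antenna devices, we find the exact DoF of global model broadcast. It can be lower than the DoF of every device taken alone (Theorem 4).

## II. System Model

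The PS has $M$ antennas and serves $K$ single-antenna devices. Device $k$ must decode its own message, of rate $R_k$, from its own observations. The messages are independent. A common message is treated in Theorem 4. Logarithms are natural, and $[M]=\{1,\dots,M\}$.

### A. Channel Model

In slot $t$, device $k$ receives

$$y_k(t)=\mathbf h_k^H(t)\,\mathbf x(t)+w_k(t),\tag{1}$$

with independent $\mathcal{CN}(0,1)$ noise. A code of length $n$ satisfies $\sum_t\mathbb E\|\mathbf x(t)\|^2\le n\rho$.

A *dynamic* device has an integer coherence time $T_k$ and an offset $o_k$. Its age is $a_k(t)=(t-o_k)\bmod T_k$. Its channel is redrawn independently from $\mathcal{CN}(\mathbf 0,\mathbf I_M)$ whenever $a_k(t)=0$, and no node is told the realization.

A *static* device has $T_k=a_k(t)=\infty$ and a fixed channel known to all nodes. Any $M$ or fewer static channel vectors are linearly independent.

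Coherence times and offsets are known to all nodes. We order the devices so that $T_1\ge\dots\ge T_K$. Let $P$ be the least common multiple of the finite $T_k$, and let $\langle\cdot\rangle$ denote the average over $t$ in a period of length $P$.

The input $\mathbf x(t)$ may depend on the messages, on private randomness, and on all outputs up to slot $t-1$. The DoF region $\mathcal D$ is the closure of the set of $\mathbf d\ge\mathbf 0$ for which rates $R_k=d_k\log\rho-o(\log\rho)$ are achievable. It is convex by time sharing, and it is closed under decreasing coordinates. The sum DoF is $D=\max_{\mathbf d\in\mathcal D}\sum_kd_k$.

For FL, $\mathcal D$ determines the downlink duration of a round. Large payloads of $s_k\log\rho$ nats require, to first order, the smallest number of slots $n$ for which $(s_k/n)_k\in\mathcal D$.

*Remark 1:* The fading model is that of [1]. There the ideal uplink carries model updates, while here it also returns samples. Our upper bounds hold for any weaker use of the uplink, including no feedback.

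### B. Baseline Transmission Scheme

The conventional scheme selects $r$ devices and sends $r$ pilots in every $T_f$ slots, where $T_f$ is the shortest selected coherence time. It zero-forces in the remaining slots. Its sum DoF is at most

$$r\,(1-r/T_f)\le T_f/4.\tag{2}$$

## III. Age-Based Device Scheduling and Communication Protocol

### A. Downlink Signaling: Past Data as Training

The PS maintains a list of $M$ past slots $\tau_1>\dots>\tau_M$, called *anchors*. It starts a frame by sending independent Gaussian vectors in slots $1-M,\dots,0$, which form the first list.

In slot $t\ge1$, the PS picks a rank $r=r_t\in[M]$ and a set $J_t$ of devices with

$$|J_t|\le r,\qquad a_k(t)\ge t-\tau_r\quad\text{for all }k\in J_t.\tag{3}$$

Thus no selected channel has changed since slot $\tau_r$. If $|J_t|<r$, the PS pads $J_t$ with fictitious static devices, whose Gaussian channels it draws and whose outputs it simulates.

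Let $\mathbf F(t)=[y_k(\tau_i)]_{k,i}$ be the $r\times r$ matrix of outputs of these devices at the first $r$ anchors. Let $\mathbf u(t)$ contain one Gaussian code symbol for each of them. The PS sends

$$\mathbf x(t)=[\mathbf x(\tau_1),\dots,\mathbf x(\tau_r)]\,\mathbf c(t),\qquad \mathbf c(t)=\mathbf F(t)^{-1}\mathbf u(t).\tag{4}$$

It then deletes $\tau_r$ from the list and inserts $t$ at the front. By (1) and (3), each $k\in J_t$ receives

$$y_k(t)=u_k(t)+w_k(t)-\sum_{i\le r}c_i(t)\,w_k(\tau_i).\tag{5}$$

As in product superposition, (4) is a product, and $\mathbf F(t)$ is a virtual channel. Here the left factor consists of signals already sent, so the devices estimate nothing.

**Lemma 1.** For any deterministic schedule $(r_t,J_t)_{t\le n}$ satisfying (3),
$$\frac1{n+M+2P}\sum_{t=1}^n\mathbf 1_{J_t}\in\mathcal D .$$

*Proof:* See Appendix A.

### B. Constant-Rank Scheduling

Let $\mathcal A_t(r)=\{k:a_k(t)\ge r\}$. If $r_t=r$ throughout, the first $r$ anchors are always $t-1,\dots,t-r$. The PS may then serve any $r$ or fewer members of $\mathcal A_t(r)$. Letting $n\to\infty$ gives

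$$D\ge\big\langle\min\{r,|\mathcal A_t(r)|\}\big\rangle.\tag{6}$$

After initialization, this schedule reserves no slot for pilots.

### C. Uplink Feedback

At constant rank, each dynamic device needs to return only the first $r$ samples of each coherence interval. This is the load of conventional analog CSI feedback. If the samples arrive $\Delta$ slots late, the PS serves devices of age at least $r+\Delta$. Lowering the rank by $\Delta$ then shows that the delay costs at most $\Delta$ DoF relative to (6). Appendix A justifies these modifications.

## IV. Degrees-of-Freedom Analysis

### A. Preliminaries

For a set $S$ of devices, define

$$q_S(t,r)=|S\cap\mathcal A_t(r)|,\qquad \mu_S(r)=\sum_{k\in S}(1-r/T_k)^+.\tag{7}$$

For integer $r$, we have $\langle q_S(t,r)\rangle=\mu_S(r)$. We omit the subscript when $S=[K]$.

Let $r^*$ be the unique real solution of $\mu(r)=r$. Since $\mu(r)=\max_{0\le j\le K}\big(j-r\sum_{k\le j}1/T_k\big)$, it has the closed form below, and we set

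$$r^*=\max_{j\in[K]}\frac{j}{1+\sum_{k\le j}1/T_k},\qquad D^*=\min\{M,r^*\}.\tag{8}$$

We also define the polytope

$$\mathcal P=\operatorname{conv}\bigcup_{r\in[M]}\Big\{\mathbf d:\ \sum_kd_k\le r,\ \ 0\le d_k\le(1-r/T_k)^+\Big\}.\tag{9}$$

Call a set $J$ *ready* at time $t$ if $|J|\le M$ and every member has age at least $|J|$. Let $\nu(t)$ be the largest size of a ready set. It is the Hirsch index of the ages, capped at $M$. Let $\mathcal O$ be the Minkowski average, over one period, of the sets $\operatorname{conv}\{\mathbf 1_J:J\text{ ready at }t\}$.

The next lemma supplies our converses. It says that any code behaves at best as if it chose a random rank in each slot.

**Lemma 2.** Let $W$ comprise all messages and the randomness of the PS. For every code of length $n$ and power $\rho\ge16$, there are probability distributions $p_t$ on $[M]$ such that, simultaneously for all sets $S$,

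$$\frac1nI(W;Y_S^n)\le\frac{\log\rho}{n}\sum_{t=1}^n\sum_{r=1}^Mp_t(r)\min\{r,q_S(t,r)\}+C_0\log\log\rho.\tag{10}$$

Here $Y_S^n$ denotes all outputs of the devices in $S$, and $C_0$ depends only on the system parameters.

*Proof:* See Appendix B.

### B. Assumptions and Main Results

We consider three alternative assumptions on the coherence pattern.

*Assumption 1 (distinct coherence times):* The dynamic devices have pairwise distinct coherence times. Their offsets are arbitrary.

*Assumption 2 (random offsets):* The coherence times are arbitrary. The offsets are drawn independently and uniformly, and are then revealed.

*Assumption 3 (even staggering):* The devices form classes. Class $c$ has $K_c$ devices with a common coherence time $T_c$. In each dynamic class, every offset modulo $T_c$ occurs equally often.

**Theorem 1.** For all $M$, $K$, coherence times and offsets,

$$\tfrac14\,\mathcal O\subseteq\mathcal D\subseteq\mathcal O,\qquad \big\langle\lceil\nu(t)/2\rceil\big\rangle\le D\le\langle\nu(t)\rangle.\tag{11}$$

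Moreover, $D=M$ if and only if in every slot at least $M$ devices have age at least $M$.

*Proof:* See Appendix C.

The last statement identifies exactly when all $M$ spatial dimensions survive the cost of training. In what follows, $\psi(x)=\log\log(x+16)$ and $C$ denotes an absolute constant.

**Theorem 2.** Let $m=\min\{M,K\}$.

(a) Under Assumption 1, $D^*\ge m/4$ and
$$\Big|\frac D{D^*}-1\Big|\le\frac{C\,\psi(K)}{\sqrt K}.$$

(b) Under Assumption 1, for every weight vector $\boldsymbol\alpha\in[0,1]^K$,
$$\Big|\max_{\mathbf d\in\mathcal D}\boldsymbol\alpha^T\mathbf d-\max_{\mathbf d\in\mathcal P}\boldsymbol\alpha^T\mathbf d\Big|\le C\,(m\,\psi(m))^{2/3}.$$

(c) Under Assumption 2, $\mathbb E|D-D^*|\le1+2\sqrt{D^*}$.

*Proof:* See Appendix D.

The proof of (a) gives an asymptotically optimal scheduling rule. Set $r=\lfloor D^*\rfloor$, and in each slot serve up to $r$ devices of age at least $r$. A device is eligible in some slot exactly when $T_k>r$. No choice of offsets spoils this rule.

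**Theorem 3.** (a) Under Assumption 3, $D=\lfloor D^*\rfloor$. The class totals $D_c=\sum_{k\in c}d_k$ range exactly over
$$\operatorname{conv}\bigcup_{r\in[M]}\Big\{(D_c)_c:\ \sum_cD_c\le r,\ \ 0\le D_c\le K_c(1-r/T_c)^+\Big\}.$$
For a single dynamic class, $D=\min\{M,\lfloor KT/(K+T)\rfloor\}$.

(b) If all devices have the same finite coherence time $T$ and the same offset, then $D=M^*(1-M^*/T)$.

*Proof:* See Appendix E.

Part (b) is the value found by Zheng and Tse [3]. We prove it because feedback within an interval falls outside their model. Even staggering attains the upper sum bound in (11). Alignment attains the lower one when $M,K\ge T$.

For the global model, let each device of class $c$ have $N_c$ antennas. Each antenna follows the model of Section II, and the antennas of one device share its coherence intervals. Let $D_0$ be the largest DoF of one message decoded by all devices, and put

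$$D_0^*=\max_p\ \min_c\ \sum_{r=1}^Mp(r)\min\{r,N_c\}\,(1-r/T_c)^+,\tag{12}$$

where $p$ ranges over distributions on $[M]$.

**Theorem 4.** (a) Under Assumption 3, $D_0=D_0^*$.

(b) Suppose instead that the $K_c$ devices of each dynamic class have distinct coherence times in $[T_c,(1+\delta)T_c]$ and arbitrary offsets. Then
$$0\le D_0-D_0^*\le\max_{c\text{ dynamic}}N_c\big(\delta+C\psi(K_c)^{2/3}K_c^{-1/3}\big).$$

In both cases, $D_0^*$ is achievable without feedback.

*Proof:* See Appendix F.

Thus, under even staggering, neither feedback nor pilot reuse improves the DoF of global model broadcast beyond Gaussian signaling with time sharing over ranks.

## V. Numerical Examples

The values below are evaluated from the theorems.

**One coherence time.** Let $T=24$ and $M\ge23$. Theorem 3 gives these optimal sum DoF.

| $K$ | 24 | 48 | 120 | 552 |
|---|---|---|---|---|
| Aligned | 6 | 6 | 6 | 6 |
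| Evenly staggered | 12 | 16 | 20 | 23 |

The gain also appears in small systems. For $M=2$, $T=3$ and $K=6$, staggering raises $D$ from $2/3$ to $2$.

**Distinct coherence times.** Let the coherence times be $1,\dots,K$, with $M\ge K$ and $K$ large. The baseline (2) gives at most about $0.172K$. If the $r$ slowest devices are served and each loses only $r$ slots per interval of its own, the best $r$ gives about $0.199K$. The optimum is asymptotic to $xK$, where $1-2x+x\log x=0$, or about $0.318K$. Most of the gain comes from rotating service among more devices than there are streams.

**Global model.** Let $M=2$, with two evenly staggered classes having $(N_c,T_c)=(1,20)$ and $(2,4)$. Served separately, they support $19/20$ and $1$ DoF. Together they support exactly $11/12$, attained at $p(2)=2/3$.

## VI. Conclusion

With output feedback, the high-SNR cost of downlink training is governed by the ages of the channels. Serving old channels while new ones listen is optimal in sum DoF under even staggering. It is asymptotically optimal whenever the dynamic devices have distinct coherence times.

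For a general finite pattern, the exact DoF between the bounds of Theorem 1 remains open. Our results take $\rho\to\infty$ before the system grows, rely on block fading with known boundaries, and do not charge for the uplink.

## Appendix A: Proof of Lemma 1

**Framing.** Follow the $M+n$ active slots by between $P$ and $2P$ idle slots, so that the frame length is a multiple of $P$. Repeated frames then have the same ages and independent fading.

Multiply all signals by $\varepsilon=(\log\rho)/\sqrt\rho$, so that the noise becomes $\varepsilon w$. In these units, let the initial vectors and the symbols $\mathbf u(t)$ be independent standard complex Gaussians. If $\mathbf F(t)$ is singular, or if $\|\mathbf x(t)\|$ would exceed $\log\rho$, the PS stays silent for the rest of the frame. This enforces the power constraint.

**The noise-free recursion.** First run (4) with $\varepsilon=0$ and no power limit. Let $\mathcal H$ contain one channel vector for each static device, each fictitious device, and each dynamic interval meeting the frame. Almost surely, any $M$ or fewer members of $\mathcal H$ are linearly independent.

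We claim that almost surely, before every slot,

$$\det\big(\mathbf H_j[\mathbf x(\tau_1),\dots,\mathbf x(\tau_j)]\big)\ne0\tag{13}$$

for every $j\in[M]$ and every $\mathbf H_j$ whose rows are the conjugate transposes of $j$ distinct members of $\mathcal H$.

This holds for the initial Gaussian vectors. Suppose it holds before slot $t$. By (3), $\mathbf F(t)$ is one of the matrices in (13), so it is invertible. Hence $\mathbf c(t)$ has a density given $\mathcal H$ and the past. There are two cases for the updated list.

- If $j\le r_t$, the new columns are $\mathbf x(t),\mathbf x(\tau_1),\dots,\mathbf x(\tau_{j-1})$. The determinant is linear in $\mathbf c(t)$ and is nonzero at the $j$th unit vector.
- If $j>r_t$, the new determinant is $\pm c_{r_t}(t)$ times the old one.

In both cases it is almost surely nonzero, which proves the claim.

**Noise and coding.** By (13), for almost every realization the finitely many vectors $\mathbf c(t)$ and $\mathbf x(t)$ are smooth in $\varepsilon$ near $0$. Put $\eta=\varepsilon\log\rho$. By (5), with probability $1-o(1)$ as $\rho\to\infty$, the PS never falls silent and $|y_k(t)-u_k(t)|\le\eta$ for all $t$ and $k\in J_t$.

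If $u_k(t)$ and $y_k(t)$ were independent, the event $|y_k(t)-u_k(t)|\le\eta$ would have probability at most $\eta^2$. Data processing for relative entropy gives
$$I(u_k(t);y_k(t))\ge(1-o(1))\log\eta^{-2}-\log2=(1-o(1))\log\rho .$$
The symbols of device $k$ are independent. Its mutual information per frame is therefore at least the sum of these terms over its scheduled slots.

The frames form a memoryless channel. Independent Gaussian codebooks across frames, decoded separately, achieve these mutual informations simultaneously. ∎

**The modifications in Section III-C.** In the noise-free run at constant rank $r$, all inputs after initialization lie in one $r$-dimensional subspace. By (13), any $r$ consecutive inputs form a basis of it.

Let $\mathbf X'$ be the first $r$ inputs of the current interval of device $k$, and let the row $\mathbf y_k'$ be its corresponding outputs. Replace row $k$ of $\mathbf F(t)$ by $\mathbf y'_k(\mathbf X')^\dagger[\mathbf x(t-1),\dots,\mathbf x(t-r)]$, where $\dagger$ is the pseudoinverse. This row is available once $a_k(t)\ge r+\Delta$. Compute static rows from the known channels, and serve nobody in the first $P$ slots.

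The noise-free run is unchanged by this replacement, and all quantities remain smooth in $\varepsilon$. Hence $y_k(t)-u_k(t)=O(\varepsilon)$ almost surely, and the same proof applies.

## Appendix B: Proof of Lemma 2

Terms written $O(1)$ depend only on the system parameters. Set inputs, outputs and noises to zero for $t\le0$. Let $L$ be the maximum of $M$ and the finite coherence times.

Fix $t$, write $\mathbf x=\mathbf x(t)$, and let $\rho_t=\mathbb E\|\mathbf x\|^2$. For $0\le\ell<L$, put $\mathbf X_\ell=[\mathbf x(t-1),\dots,\mathbf x(t-\ell)]$ and

$$v_\ell=1+\mathbf x^H(\mathbf I+\mathbf X_\ell\mathbf X_\ell^H)^{-1}\mathbf x=1+\min_{\mathbf c}\big(\|\mathbf c\|^2+\|\mathbf x-\mathbf X_\ell\mathbf c\|^2\big).$$

Set $v_L=1$, so that $v_0\ge v_1\ge\dots\ge v_L$. The numbers $g_\ell=\mathbb E\log(v_{\ell-1}/v_\ell)$, for $\ell\in[L]$, are nonnegative and do not depend on $S$. Their sum is at most $\log(1+\rho_t)$.

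Fix a nonempty $S$. Let $S_\ell=S\cap\mathcal A_t(\ell)$ and $n_\ell=|S_\ell|$. The set $S_L$ consists of the static members of $S$. Let $\mathbf y$ be the output vector of $S$ in slot $t$.

**Step 1: Entropy that the PS cannot control.** Given $W$ and all past outputs $Y^{t-1}$, the inputs through slot $t$ are fixed. The likelihood of the channels is proportional to
$$\prod_k\prod_{i<t}\exp\big(-|y_k(i)-\mathbf h_k^H(i)\mathbf x(i)|^2\big).$$
Hence the current dynamic channels are conditionally independent Gaussians. A channel of age $\ell$ has covariance $(\mathbf I+\mathbf X_\ell\mathbf X_\ell^H)^{-1}$.

The entries of $\mathbf y$ are thus conditionally independent Gaussians with variances $v_{\min\{a_k(t),L\}}$. Since conditioning reduces entropy,

$$h(\mathbf y\mid W,Y_S^{t-1})\ge n_0\log(\pi e)+\sum_{\ell=1}^L(n_0-n_\ell)\,g_\ell.\tag{14}$$

**Step 2: Directions that the receivers can predict.** Let
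$$G^2=1+\sum_k\|\mathbf h_k(t)\|^2+\sum_k\sum_{i=0}^L|w_k(t-i)|^2,$$
so that $\mathbb EG^2=O(1)$. Put $b_\ell=\min\{\ell,M,n_\ell\}$ and $m_\ell=n_\ell-b_\ell$. The $m_\ell$ are nonincreasing, with $m_0=n_0$.

For $0\le\ell\le L$, we construct an orthogonal projector $\boldsymbol\Pi_\ell$ of rank $m_\ell$, determined by $Y_S^{t-1}$, such that

$$\|\boldsymbol\Pi_\ell\mathbf y\|^2\le6G^2v_\ell.\tag{15}$$

It acts on the coordinates in $S_\ell$ and annihilates the others. Let $\mathbf H$ be the current channel matrix of $S_\ell$.

For $\ell<L$, the last $\ell$ outputs of these devices form the matrix $\mathbf Y_\ell=\mathbf H\mathbf X_\ell+\mathbf N_\ell$, where $\mathbf N_\ell$ is noise. Let $\boldsymbol\Pi_\ell$ project onto the orthogonal complement of the $b_\ell$ leading left singular vectors of $\mathbf Y_\ell$. Since $\mathbf H\mathbf X_\ell$ has rank at most $b_\ell$, Weyl's inequality gives $\|\boldsymbol\Pi_\ell\mathbf Y_\ell\|\le\|\mathbf N_\ell\|\le G$.

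With $\mathbf c$ the minimizer defining $v_\ell$, we have
$$\mathbf y_{S_\ell}=\mathbf H(\mathbf x-\mathbf X_\ell\mathbf c)+(\mathbf Y_\ell-\mathbf N_\ell)\mathbf c+\mathbf w_{S_\ell}(t).$$
Hence $\|\boldsymbol\Pi_\ell\mathbf y\|\le G\,(\|\mathbf x-\mathbf X_\ell\mathbf c\|+2\|\mathbf c\|+1)$, and Cauchy–Schwarz gives (15).

For $\ell=L$, the matrix $\mathbf H$ is known and has rank at most $b_L$. Any projector of rank $m_L$ that annihilates its columns satisfies (15).

These bounds hold for every realization, so dependence between inputs and channels does not affect them.

**Step 3: An enclosing ellipsoid.** Let $j_\ell=\lceil\log(6G^2v_\ell)\rceil$ and $\mathbf Q=\sum_{\ell=0}^Le^{-j_\ell}\boldsymbol\Pi_\ell$. The matrix $\mathbf Q$ is determined by $Y_S^{t-1}$ and $\mathbf j=(j_\ell)_\ell$. By (15), $\mathbf y^H\mathbf Q\mathbf y\le L+1$.

Since $\mathbf Q\succeq e^{-j_\ell}\boldsymbol\Pi_\ell$, its $m_\ell$ largest eigenvalues are at least $e^{-j_\ell}$. With $m_{L+1}=0$, it follows that
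$$-\log\det\mathbf Q\le\sum_{\ell=0}^L(m_\ell-m_{\ell+1})\,j_\ell .$$

Differential entropy is at most the log-volume of the support, and revealing $\mathbf j$ lowers it by at most $H(\mathbf j)$. Also, $\mathbb Ej_\ell=\sum_{i>\ell}g_i+O(1)$. Therefore

$$h(\mathbf y\mid Y_S^{t-1})\le\sum_{\ell=1}^L(n_0-m_\ell)\,g_\ell+H(\mathbf j)+O(1).\tag{16}$$

**Step 4: Averaging.** Subtracting (14) from (16) gives
$$I(W;\mathbf y\mid Y_S^{t-1})\le\sum_{\ell=1}^Lg_\ell\min\{\ell,M,n_\ell\}+H(\mathbf j)+O(1).$$

For $\ell\ge M$, the minimum is at most $\min\{M,n_M\}$, so we merge these terms into $\ell=M$. Let $p_t$ be the merged vector $(g_\ell)$, normalized to sum to one. If the vector is zero, choose $p_t$ arbitrarily.

The total mass satisfies $\sum_\ell g_\ell\le\log\rho+(1+\rho_t)/\rho$. The second term contributes at most $2M$ on average over $t$.

A positive integer variable of mean $\bar j$ has entropy at most $1+\log\bar j$, and $\mathbb Ej_\ell\le\log(1+\rho_t)+O(1)$. By concavity, the time average of $H(\mathbf j)$ is $O(\log\log\rho)$. The chain rule now gives (10). ∎

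## Appendix C: Proof of Theorem 1

**Outer bound.** For weights $\boldsymbol\alpha\ge\mathbf 0$, let $S_z=\{k:\alpha_k>z\}$. The largest total weight of at most $r$ members of $\mathcal A_t(r)$ is

$$\Phi_t(r)=\int_0^\infty\min\{r,q_{S_z}(t,r)\}\,dz.\tag{17}$$

Apply Fano's inequality and Lemma 2 to each $S_z$, and integrate over $z$. The distributions $p_t$ are the same for all $z$, which gives the right inequality in

$$\max_{r\in[M]}\langle\Phi_t(r)\rangle\le\max_{\mathbf d\in\mathcal D}\boldsymbol\alpha^T\mathbf d\le\Big\langle\max_{r\in[M]}\Phi_t(r)\Big\rangle.\tag{18}$$

The left inequality follows from constant-rank scheduling.

The quantity $\max_r\Phi_t(r)$ is the largest weight of a ready set, so the right side of (18) is the support function of $\mathcal O$. Both regions are closed, convex and closed under decreasing coordinates. Hence $\mathcal D\subseteq\mathcal O$ and $D\le\langle\nu\rangle$.

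In particular, $D=M$ forces $\nu(t)=M$ for all $t$. The reverse implication follows from (6).

**Factor of four.** Fix $\boldsymbol\alpha$, and let $J_t^*$ be a ready set of largest weight. Toss an independent fair coin in each slot.

- On heads, or if $J_t^*$ is empty, use rank $M$ and serve nobody.
- Otherwise, let $j=|J_t^*|$ and let $b$ be the number of anchors in $[t-j,t-1]$. Use rank $b$ and serve the $b$ heaviest members of $J_t^*$.

This schedule satisfies (3).

For $t>M$, follow the number of anchors that are at least $t-j$. It equals one just after slot $t-j$, and it never decreases. Each later head before slot $t$ increases it, because the count is then below $M$ and the deleted anchor $\tau_M$ is older than $t-j$.

Thus $\mathbb Eb\ge1+(j-1)/2\ge j/2$. The expected weight served in slot $t$ is at least a quarter of the weight of $J_t^*$. Some sequence of tosses attains the expected total. Lemma 1, with $n\to\infty$, gives $\frac14\mathcal O\subseteq\mathcal D$.

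**Factor of two.** Removing one member from a nonempty set ready at $t+1$ leaves a set ready at $t$. Hence $\nu(t+1)\le\nu(t)+1$. The function $\tilde\nu(t)=\min\{\nu(t),t-1\}$ on $[n]$ has the same property, and it differs from $\nu$ in at most $M$ slots.

For $j\ge1$, a *$j$-run* is a maximal interval on which $\tilde\nu\ge j$. Call it *long* if its length is at least $j$. For $j\ge2$, a long $j$-run and the slot preceding it lie in a single long $(j-1)$-run.

Let $\kappa(t)$ be the largest $j$ for which $t$ lies in a long $j$-run, or zero if there is none. Put $\kappa(n+1)=0$. Then $\kappa\le\tilde\nu$ and $\kappa(t+1)\le\kappa(t)+1$. Use the following schedule.

- If $\kappa(t)=0$ or $\kappa(t+1)>\kappa(t)$, use rank $M$ and serve nobody.
- Otherwise, use rank $\kappa(t)$ and serve $\kappa(t)$ members of a largest ready set.

By induction, the first $\kappa(t)$ anchors are $t-1,\dots,t-\kappa(t)$, so (3) holds.

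The sum $\sum_t\kappa(t)$ is the total length of the long runs. The slot before each long $j$-run forfeits $j-1$ symbols. The number of symbols delivered is therefore
$$\sum_j\ \sum_{j\text{-runs}}(\text{length}-j+1)^+ .$$

This counts the pairs $(t,j)$ in which $t$ occupies position at least $j$ in its $j$-run. For $j\le\tilde\nu(t)$, that position is at least $\tilde\nu(t)-j+1$. So every $j\le\lceil\tilde\nu(t)/2\rceil$ is counted. Lemma 1, with $n\to\infty$, completes the proof. ∎

## Appendix D: Proof of Theorem 2

Gál's theorem [15] states that any $s$ distinct positive integers $T_1,\dots,T_s$ satisfy
$$\sum_{k,l}\frac{\gcd(T_k,T_l)^2}{T_kT_l}\le C\,s\,\psi(s)^2 .$$

**Lemma 3.** Let $S$ have $s$ members, and suppose its dynamic members have distinct coherence times. Then, for every integer $r\ge1$,

$$\big\langle(q_S(t,r)-\mu_S(r))^2\big\rangle\le Cs\,\psi(s)^2.\tag{19}$$

Moreover,

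$$\Big\langle\max_{r\in[M]}|q_S(t,r)-\mu_S(r)|\Big\rangle\le C\,(s\,\psi(s))^{2/3}.\tag{20}$$

*Proof:* Take $t$ uniform over a period, and let $\xi_k=\mathbf 1\{a_k(t)\ge r\}$. Static devices contribute constants. For dynamic $k$ and $l$, put $g=\gcd(T_k,T_l)$. By the Chinese remainder theorem, $\xi_k$ and $\xi_l$ are independent given $t\bmod g$.

The variable $\xi_k$ indicates a cyclic interval of residues modulo $T_k$. The numbers of its elements in the different classes modulo $g$ differ by at most one. Hence $\mathbb E[\xi_k\mid t\bmod g]$ has standard deviation at most $g/(2T_k)$, and
$$|\operatorname{Cov}(\xi_k,\xi_l)|\le\frac{g^2}{4T_kT_l}.$$
Summing and applying Gál's theorem gives (19).

For (20), fix $b>0$ and group the ranks by the value of $\lfloor\mu_S(r)/b\rfloor$. This gives at most $s/b+1$ intervals. Both $q_S$ and $\mu_S$ are nonincreasing in $r$. The deviation inside an interval therefore exceeds the larger deviation at its endpoints by at most $b$.

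By (19), the left side of (20) is at most $b+\sqrt{2(s/b+1)\,Cs\,\psi(s)^2}$. Take $b=(s\psi(s))^{2/3}$. ∎

**Bounds on the sum DoF.** Let $r_0=\lfloor D^*\rfloor$ and $e(r)=\langle|q(t,r)-\mu(r)|\rangle$. We have $\mu(r_0)\ge r^*\ge r_0$, and hence
$$\min\{r_0,q\}\ge\frac{r_0}{\mu(r_0)}\min\{\mu(r_0),q\}.$$
Then (6) gives the following bound, which is trivial if $r_0=0$:

$$D\ge r_0\Big(1-\frac{e(r_0)}{\mu(r_0)}\Big).\tag{21}$$

If $r^*\ge M$, then $D\le M=D^*$. Otherwise, we use $\nu(t)\le\max\{r_0,q(t,r_0+1)\}$ and $\mu(r_0+1)\le r^*$. Theorem 1 then gives

$$D\le D^*+e(r_0+1).\tag{22}$$

**Part (a).** Under Assumption 1, fewer than $2r$ devices have $T_k<2r$, for any real $r>0$. Every other device contributes at least $1/2$ to $\mu_S(r)$, so

$$\mu_S(r)\ge|S|/2-r.\tag{23}$$

Thus $r^*\ge K/4$, which gives $D^*\ge m/4$ and $\mu(r_0)\ge K/4$. By (19), $e(r)\le C\sqrt K\psi(K)$.

If $r^*\ge M$, then $r_0=D^*$, and (21) proves the claim. Otherwise $D^*\ge K/4$ and $r_0/D^*\ge1-4/K$, so (21) and (22) prove it.

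**Part (b).** Filling coordinates in order of decreasing weight shows that
$$\max_{\mathbf d\in\mathcal P}\boldsymbol\alpha^T\mathbf d=\max_{r\in[M]}\int_0^1\min\{r,\mu_{S_z}(r)\}\,dz .$$
By (17) and (18), it suffices to show, for every $S$, that
$$\Big\langle\max_{r\in[M]}\big|\min\{r,q_S(t,r)\}-\min\{r,\mu_S(r)\}\big|\Big\rangle\le C\,(m\psi(m))^{2/3}.$$

If $|S|\le4M$, then $|S|\le4m$ and (20) applies.

Otherwise, choose $S'\subset S$ of size $4M$. By (23), $\mu_S(r)\ge\mu_{S'}(r)\ge r$ for all $r\in[M]$. Since $q_S\ge q_{S'}$, the deviation for $S$ is at most the deviation for $S'$, which the first case bounds.

**Part (c).** For fixed $t$, the indicators $\xi_k$ are independent over the random offsets, so $\mathbb E\,e(r)\le\sqrt{\mu(r)}$. By (21),
$$\mathbb E(D^*-D)^+\le1+r_0/\sqrt{\mu(r_0)}\le1+\sqrt{D^*}.$$
The quantity $(D-D^*)^+$ vanishes if $r^*\ge M$. Otherwise, by (22), its mean is at most $\sqrt{\mu(r_0+1)}\le\sqrt{D^*}$. ∎

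## Appendix E: Proof of Theorem 3

**Part (a).** If $S$ is a union of classes, then $q_S(t,r)=\mu_S(r)$ in every slot. For weights that are constant on classes, both sides of (18) therefore equal $\max_{\mathcal P}\boldsymbol\alpha^T\mathbf d$. So $\mathcal D$ and $\mathcal P$ have the same class totals, and these form the stated region.

Also, $\nu(t)$ is the largest integer $r\le M$ with $\mu(r)\ge r$, namely $\lfloor D^*\rfloor$. By (6) and (11), this equals $D$. For one class, $r^*=KT/(K+T)$.

**Part (b).** The lower bound is (6) with $r=M^*$, and is trivial if $M^*=0$. For the converse, we adapt the volume argument of [3].

Pad the code with zeros to whole intervals. In one interval, write $\mathbf Y=\mathbf H\mathbf X+\mathbf N\in\mathbb C^{K\times T}$, and let $Y^-$ denote the earlier outputs. Put $s_i=1+\sigma_i(\mathbf X)^2$, where the singular values are in decreasing order and padded with zeros. Step 1 of Appendix B and the matrix determinant lemma give
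$$h(\mathbf Y\mid W,Y^-)=K\sum_i\mathbb E\log s_i+KT\log(\pi e).$$

Let $k_0=\min\{K,T\}$ and $G^2=e+\|\mathbf H\|^2+\|\mathbf N\|^2$. For $i\le k_0$, Weyl's inequality gives $\lambda_i:=\sigma_i(\mathbf Y)^2\le e^{j_i}$, where $j_i=\lceil\log(G^2s_i)\rceil$.

Lebesgue measure on $\mathbb C^{K\times T}$ induces on the ordered $\lambda_i$ a density proportional to
$$\prod_i\lambda_i^{|K-T|}\prod_{i<l}(\lambda_i-\lambda_l)^2\le\prod_i\lambda_i^{K+T-2i}.$$
Given $\mathbf j$, the matrix $\mathbf Y$ thus lies in a set of log-volume at most $\sum_i(K+T-2i+1)j_i+O(1)$. Consequently,
$$I(W;\mathbf Y\mid Y^-)\le\sum_{i\le k_0}(T-2i+1)\,\mathbb E\log s_i+H(\mathbf j)+O(1).$$

Only the terms with $i\le M^*$ can be positive, and their coefficients sum to $M^*(T-M^*)$. Use $s_i\le1+\|\mathbf X\|_F^2$ and average over intervals as in Step 4 of Appendix B. Fano's inequality then gives $D\le M^*(1-M^*/T)$. ∎

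## Appendix F: Proof of Theorem 4

**Achievability.** Divide the codeword into long segments of relative lengths $p(r)$. In segment $r$, use i.i.d. white Gaussian inputs on a fixed generic $r$-dimensional subspace. A static device then obtains $N'=\min\{r,N_c\}$ DoF.

A dynamic device with coherence time $T$ uses $N'$ of its antennas. In each of its intervals,
$$I(\mathbf X;\mathbf Y)\ge h(\mathbf Y\mid\mathbf H)-h(\mathbf Y\mid\mathbf X)=N'\big(T-\min\{r,T\}\big)\log\rho+O(1).$$
This gives $N'(1-r/T)^+$ DoF for every offset, and the value is nondecreasing in $T$. One random codebook spanning all segments therefore achieves $D_0^*$ in both cases.

**Converse.** Apply Lemma 2 with each antenna regarded as a device. If $S$ is the set of antennas of a device $k$ in class $c$, then
$$\min\{r,q_S(t,r)\}=\min\{r,N_c\}\,\mathbf 1\{a_k(t)\ge r\}.$$

Every device decodes the common message, so we may average its Fano bound over the class. Under Assumption 3, the average of the indicator is $(1-r/T_c)^+$ in every slot. The single distribution $p=\frac1n\sum_tp_t$ then gives the bound in (12) for all classes at once. This proves (a).

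In case (b), the average of the indicator is $q_c(t,r)/K_c$, where $q_c$ and $\mu_c$ are defined by (7) for the devices of class $c$. We have $\mu_c(r)/K_c\le(1-r/T_c)^++\delta$. The bound for class $c$ therefore increases by at most
$$N_c\Big(\delta+\frac1{K_c}\Big\langle\max_r|q_c(t,r)-\mu_c(r)|\Big\rangle\Big).$$
Applying (20) proves (b). ∎
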